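# Distributionally Robust Polynomial Optimization over Nonnegative Densities, with Sharp Convergence Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We minimize, over a compact basic semialgebraic set, the worst expected value of a polynomial loss when the density of a compactly supported parameter ranges over an $L_2$-ball around a polynomial estimate. Mevissen, Ragnoli and Yu replaced the densities by signed polynomials of fixed degree, proved that semidefinite relaxations of this surrogate converge, and asked for a rate. We treat all nonnegative densities in the ball, assuming that there is more than one. From the Lebesgue moments of the support we build relaxations with error $O(\log^4 r/r^2+k^{-3})$, where $r$ is the order and $2k$ is the degree in the uncertain parameter. In the worst case, neither term can be improved for these relaxations. The first term uses recently announced, Lean-certified degree bounds for Putinar's theorem, and equals the worst-case rate without uncertainty. We also bound the error of the computed decision, and for histogram uncertainty sets we obtain rates independent of the number of bins.

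## 1 Introduction

Nonconvex polynomial models often contain a parameter whose law is known only through samples. One way to protect a decision against estimation error is to estimate the density and optimize against the worst density nearby. Mevissen, Ragnoli and Yu [1] proposed this model together with a method based on semidefinite programming (SDP).

Their main result, [1, Theorem 4.1], has two limitations. First, the adversary chooses a polynomial of fixed degree that may be negative, so a nonpositive loss can have a positive "expectation". Second, convergence is only asymptotic. They left open the problem of finding a rate, even in special cases.

We remove both limitations. A reduction to a single polynomial problem, as in [1], is no longer available: with rational data the optimal value can be transcendental. Instead, we let the adversary respond to the decision through a sum-of-squares density. The response depends only on the direction of the centered loss in $L_2$, and in this variable the worst-case expectation has quadratic upper models. This lets us combine certificates for polynomials of fixed degree, however singular the feasible set is.

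Section 2 states the problem, and Section 3 compares our results with earlier ones. Section 4 contains the main theorem and matching lower bounds for multivariate uncertainty. Section 5 treats histograms, and Section 6 solves an example. The proofs are in Appendix A.

## 2 Problem statement

Let $h\in\mathbb R[x,z]$ and $X=\{x\in\mathbb R^m: g_1(x)\ge0,\dots,g_J(x)\ge0\}$. The uncertain parameter takes values in a compact set $S$, scaled so that $S\subseteq[-1,1]^n$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2(S)$, and $|\cdot|$ for the Euclidean norm. We put $p_\pm=\max(\pm p,0)$.

Let $\mathcal P$ be the set of probability densities in $L_2(S)$, and let $\widehat f\in\mathbb R[z]_d$ be an estimate, which need not belong to $\mathcal P$. The distributionally robust optimization (DRO) problem is

$$
V^\star=\min_{x\in X}V(x),\qquad V(x)=\max_{f\in\mathfrak D}\int_S h(x,z)f(z)\,dz,\qquad \mathfrak D=\{f\in\mathcal P:\|f-\widehat f\|\le\varepsilon\}. \tag{1}
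$$

Its set of minimizers is $X^\star$.

**Assumption 2.1.** The set $X$ is nonempty and compact, $S$ has positive volume, and $\Delta:=\varepsilon-\operatorname{dist}(\widehat f,\mathcal P)>0$.

The last condition says exactly that $\mathfrak D$ has more than one element. As in [1], the Lebesgue moments of $S$ are part of the input.

For a set $Y$ described by polynomial inequalities $G_j\ge0$, let $Q_r(Y)$ consist of the polynomials $\sigma_0+\sum_j\sigma_jG_j$, where each $\sigma_j$ is a sum of squares (SOS) and each term has degree at most $2r$. An equation counts as two inequalities. The description is *Archimedean* if some $Q_r(Y)$ contains a polynomial $R^2-|w|^2$, where $w$ is the vector of all variables. Dependence of a constant on a set includes dependence on its description. Put

$$\eta_r=(\log r)^4/r^2 .$$

We use the following result. Its source is an announcement whose proofs are supplied as Lean certificates.

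**Theorem 2.1** ([2, Theorems 2.2 and 2.4]).

(a) *Let $Y\neq\emptyset$ have an Archimedean description, and let $P$ be a polynomial that is nonnegative on $Y$. Then there is $C$ such that $P+C\eta_r\in Q_r(Y)$ for all large $r$.*

(b) *Let $Y\subset\mathbb R^3$ be described by $(x_1,\ x_2,\ x_1x_2x_3+x_3^5,\ 1-|x|^2)$, so that $\min_Yx_3=0$. There is $c>0$ such that, for all large $r$, $x_3+\delta\in Q_r(Y)$ implies $\delta\ge c\eta_r$.*

## 3 Our contribution in context

Without uncertainty, Theorem 2.1 settles the worst-case rate of Lasserre's hierarchy [4]. It improves on [5, 6]; see also [7]. It also gives a rate for the signed surrogate of [1], whose inner maximum is a polynomial plus the Euclidean norm of a polynomial vector. We do not claim that consequence as new. Theorem 2.1 does not apply directly to (1). If one discretizes the density and then dualizes, the number of variables grows with the accuracy, and the constant is no longer controlled.

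The closest work on nonnegative densities is by de Klerk, Kuhn and Postek [3], who use the SOS densities of Lasserre [8]. They solve the inner problem by SDP and treat the outer problem under convexity assumptions. Their rates concern the approach to discrete worst-case distributions, with moment constraints met approximately. Without such constraints the worst-case rate on the cube is $\Theta(k^{-2})$ [9]. Here the outer problem is nonconvex, the ball constraint is met exactly, and the sharp rate in $k$ is cubic. Relaxations for moment and Wasserstein uncertainty sets appear in [10, 11, 12]. We know of no earlier convergence rate for SDP relaxations of (1).

Several ingredients come from elsewhere. SOS methods for min-max problems were developed by Lasserre [13] and Bach [14], and the latter represents the maximizing player by SOS weights. Averaging against squared kernels goes back to Jackson (see [20]) and is used for SOS hierarchies in [15, 16]. The positive-part form of a worst-case density is familiar from $\chi^2$-type duality [17]. Convexifying a maximum of smooth functions by a quadratic is standard [22]. Rates for first-order moments in ordinary polynomial optimization are studied in [21].

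The main new step is Lemma A.4. It gives exactly feasible SOS densities that lose $O(k^{-3})$ against a given loss direction, and only quadratically more against other directions.

## 4 Multivariate uncertainty over all densities near a polynomial estimate

Choose polynomials $e_1,\dots,e_s\in\mathbb R[z]$, orthonormal in $L_2(S)$ and orthogonal to the constants, such that

$$h(x,z)=a(x)+\sum_{i=1}^s b_i(x)e_i(z).$$

Adding zero coefficients if needed, we assume $s\ge2$. Put $\bar b=\max_X|b|$, and fix $R$ with $R^2>1+\max_X(|x|^2+|b(x)|^2)$. We regard these choices as part of the data $X,h,S$. Define

$$\widetilde X=\{(x,t,u): g_j(x)\ge0\ \ \forall j,\quad t\ge0,\quad |u|^2=1,\quad b(x)=tu,\quad |x|^2+t^2+|u|^2\le R^2\}.$$

This set projects onto $X$, and its description is Archimedean. Throughout, $\equiv$ denotes congruence modulo $1-|u|^2$.

### 4.1 Solving the DRO

Let $\mathcal F_{r,k}$ be the set of polynomials $F(u,z)$ with three properties:

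1. $F$ is a sum of squares of polynomials of degree at most $r$ in $u$ and at most $k$ in $z$.
2. $\int_SF(u,z)\,dz\equiv1$.
3. $\varepsilon^2-\|F(u,\cdot)-\widehat f\|^2$ is congruent to an SOS of degree at most $4r$.

Then $F(u,\cdot)\in\mathfrak D$ for every unit vector $u$.

Property 3 is a semidefinite constraint. Let $\mathbf m(u)$ list the monomials of degree at most $2r$. The coordinates of $F(u,\cdot)-\widehat f$ in an orthonormal polynomial basis are $A\mathbf m(u)$, where the matrix $A$ is affine in $F$. Property 3 holds exactly when some symmetric $G$ satisfies

$$\mathbf m^TG\mathbf m\equiv\varepsilon^2,\qquad \begin{pmatrix}G&A^T\\A&I\end{pmatrix}\succeq0 .$$

Put $H_F(x,u)=a(x)+\sum_ib_i(x)\langle e_i,F(u,\cdot)\rangle$. Our relaxation is the SDP

$$
V_{r,k}=\sup\{\gamma: F\in\mathcal F_{r,k},\ H_F-\gamma\in Q_{2r}(\widetilde X)\}. \tag{2}
$$

For fixed problem data, its size is polynomial in $r$ and $k$. Its dual, or moment form, is

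$$
\min_{L\in\mathcal L_r}\ \sup_{F\in\mathcal F_{r,k}}L(H_F). \tag{3}
$$

Here $\mathcal L_r$ consists of the linear functionals on $\mathbb R[x,t,u]_{4r}$ that are nonnegative on $Q_{2r}(\widetilde X)$ and satisfy $L(1)=1$. For any optimal $L$, write $x_{r,k}=(L(x_1),\dots,L(x_m))$.

**Theorem 4.1.** *Let Assumption 2.1 hold, and let $M\ge\|\widehat f\|+\varepsilon$. There are $r_0$ and $C_1$ depending only on $X,h,S,M$, and $C_2$ depending only on these and $d$, with the following properties. For $r\ge r_0$ and $k^3\ge C_2/\Delta^2$, put*

$$E_{r,k}=C_1\frac{(\log r)^4}{r^2}+\frac{C_2}{\Delta k^3}.$$

(i) *The value $V_{r,k}$ is nondecreasing in both indices and equals the minimum in (3), which is attained. Moreover,*

$$0\le V^\star-V_{r,k}\le E_{r,k}.$$

(ii) *There is a probability measure $\nu$ on $X$ with*

$$\int(V-V^\star)\,d\nu+\Big|x_{r,k}-\int x\,d\nu\Big|\le E_{r,k}.$$

*Hence $\operatorname{dist}(x_{r,k},\operatorname{conv}X^\star)\to0$ as $r,k\to\infty$. If $V-V^\star\ge c\operatorname{dist}(\cdot,X^\star)^\theta$ on $X$ for some $c>0$ and $\theta\ge1$, this distance is at most $E_{r,k}+(E_{r,k}/c)^{1/\theta}$.*

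Taking $k=\lceil r^{2/3}\rceil$ gives one nondecreasing sequence of SDP values with error $O(\eta_r)$. If the minimizer is unique, the first-order moments converge to it. Thus both conclusions of [1, Theorem 4.1] hold for true densities, in quantitative form and without a constraint qualification.

### 4.2 Sharpness of the approximation error

**Theorem 4.2.** *Let Assumption 2.1 hold.*

(i) *Let $X$ be the set in Theorem 2.1(b), and let $h=x_3+e_1(z)$. There is $c>0$ such that $V^\star-V_{r,k}\ge c\eta_r$ for all large $r$ and all $k$.*

(ii) *For general $X$ and $h$, let $x^\star\in X^\star$ satisfy $b(x^\star)\ne0$. The worst-case density at $x^\star$ is unique, and it equals $p_+$ for a polynomial $p$. Suppose that $p$ has a zero in the interior of $S$ at which $\nabla p\neq0$. Then there is $c>0$ such that, for all $k\ge1$, every polynomial $f\in\mathfrak D$ of degree at most $2k$ satisfies*

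$$\int_Sh(x^\star,z)f(z)\,dz\le V^\star-ck^{-3}.$$

*In particular, $V^\star-V_{r,k}\ge ck^{-3}$ for all $r$.*

Part (ii) covers all polynomial densities, whether or not they are SOS. Section 6 gives an instance that meets its hypothesis.

### 4.3 Consistency of the computed value

Let $S=[-1,1]^n$, and let $\widehat f$ be the Legendre series estimate of degree $d$ from $N$ independent samples of a bounded density $f^*$. Put $\Phi(d)=\operatorname{dist}(f^*,\mathbb R[z]_d)$ and $V^\circ=\min_{x\in X}\langle h(x,\cdot),f^*\rangle$.

**Corollary 4.3.** *Let $X$ be nonempty and compact, and take the constants of Theorem 4.1 for $M=\|f^*\|+2\varepsilon$. With probability at least*

$$1-\frac4{\varepsilon^2}\Big(\frac{\|f^*\|_\infty}{N}\binom{n+d}{d}+\Phi(d)^2\Big),$$

*we have $f^*\in\mathfrak D$ and, for all $r\ge r_0$ and $k^3\ge4C_2/\varepsilon^2$,*

$$-C_1\eta_r-\frac{2C_2}{\varepsilon k^3}\ \le\ V_{r,k}-V^\circ\ \le\ \tfrac32\,\varepsilon\bar b .$$

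## 5 Univariate uncertainty around a histogram with many bins

Divide $S=[-1,1]$ into $K$ equal bins with midpoints $\bar z_1,\dots,\bar z_K$ and empirical frequencies $\widehat\omega$. Let $\mathfrak W$ be the set of probability vectors $\omega$ with $\|\omega-\widehat\omega\|_\infty\le\varepsilon$. The problem in [1, Theorem 5.1] is

$$W^\star=\min_{x\in X}\max_{\omega\in\mathfrak W}h_\omega(x),\qquad h_\omega(x)=\sum_j\omega_jh(x,\bar z_j).$$

There it is rewritten as a polynomial problem in $m+2K+1$ variables. Theorem 2.1 then gives error $O(\eta_r)$, with a constant that may depend on $K$ and on the samples. We use $m+1$ variables and obtain constants that depend on neither.

### 5.1 Solving the DRO

Scale $X$ into the closed unit ball $\mathbb B$. In this section, let $u=(x_0,x)$ and $X^\sharp=\{u:|u|^2=1,\ g_j(x)\ge0\ \forall j\}$.

Call $(P_1,\dots,P_K)\in\mathbb R[u]_{2r}^K$ *admissible* if $\sum_jP_j\equiv1$ and each of $P_j-(\widehat\omega_j-\varepsilon)_+$ and $\widehat\omega_j+\varepsilon-P_j$ is congruent to an SOS of degree at most $2r$. Define

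$$W_r=\sup\Big\{\gamma: P\text{ admissible},\ \sum_jh(x,\bar z_j)P_j(u)-\gamma\in Q_{2r}(X^\sharp)\Big\}.$$

This SDP has $O(K+J)$ blocks, each of order at most $\binom{m+1+2r}{m+1}$.

**Assumption 5.1.** There is $\Lambda$ such that $\operatorname{dist}(x,X)\le\Lambda\max_j(-g_j(x))_+$ for all $x\in\mathbb B$.

This linear error bound holds, for example, for polytopes and under the Mangasarian–Fromovitz condition on $X$.

**Theorem 5.1.** *Let $\emptyset\ne X\subseteq\mathbb B$. There are $C$ and $r_0$, depending only on $X$ and $h$, such that the following hold for all $K,\widehat\omega,\varepsilon$ and $r\ge r_0$.*

(i) *We have $0\le W^\star-W_r\le C(\log r)^2/r$.*

(ii) *Under Assumption 5.1, we have $W^\star-W_r\le C/r^2$.*

The argument for (ii) also applies to problem (1).

**Corollary 5.2.** *Let $X\subseteq\mathbb B$, and let Assumptions 2.1 and 5.1 hold. In (2), take $u=(x_0,x)$ and replace $\widetilde X$ by $X^\sharp$. For large $r$ and $k^3\ge C_2/\Delta^2$, the resulting value is a lower bound on $V^\star$ with error at most $C/r^2+C_2/(\Delta k^3)$, where $C$ depends only on $X$ and $h$.*

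Theorem 5.1(ii) and Corollary 5.2 do not use Theorem 2.1.

### 5.2 Sharpness of the approximation error

**Theorem 5.3.** *Let $\varepsilon=1$.*

(i) *For $X=\{x\in\mathbb R^2:|x|^2\le1,\ x_1^2=x_2^2\}$, $h=2zx_2-x_1$ and $K=2$, we have $W^\star-W_r\ge1/(4\pi r)$.*

(ii) *For $X=[-1,1]$ and $h=-(x-z)^2$, we have $W^\star-W_r\ge1/(4\pi r)^2-1/K^2$.*

So neither power of $r$ in Theorem 5.1 can be improved in a bound that is uniform in $K$.

## 6 Application to a quadratic loss

Take $S=[-1,1]^2$, $\widehat f=1/4$, $\varepsilon=1$, $X=\{x\in\mathbb R^2:|x|^2\le1/9\}$ and $h=2x\cdot z-|z|^2$. For $x\in X$, put

$$p(z)=\frac2{\pi\varrho^4}\big(\varrho^2-|z-x|^2\big),\qquad \varrho^2=\frac{16}{15\pi}.$$

The disc $\{p\ge0\}$ lies in the interior of $S$. Integration gives $\int p_+=1$ and $\|p_+\|^2=4/(3\pi\varrho^2)=5/4$.

A density $f$ lies in $\mathfrak D$ exactly when $\|f\|^2\le5/4$. For such $f$,

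$$\langle p,f\rangle\le\langle p_+,f\rangle\le\|p_+\|^2=\langle p,p_+\rangle .$$

Since $p$ is an increasing affine function of $h(x,\cdot)$, the worst-case density is $p_+$. Therefore

$$V(x)=|x|^2-\frac{\varrho^2}3,\qquad V^\star=-\frac{16}{45\pi}.$$

This value is transcendental. By the Tarski–Seidenberg theorem, it is not the value of any polynomial optimization problem or SDP with algebraic coefficients. Theorems 4.1 and 4.2(ii) give $V^\star-\sup_rV_{r,k}=\Theta(k^{-3})$.

In contrast, for every $d\ge2$ the signed surrogate of [1] has objective $-\frac23+\big(\frac{32}{45}+\frac{16}3|x|^2\big)^{1/2}$. Its minimum is about $0.177$, attained at $x=0$, although $h(0,\cdot)\le0$.

## 7 Discussion

Under Assumption 2.1, robustness against all densities in an $L_2$-ball leaves the worst-case convergence rate in the relaxation order unchanged. Accuracy $\delta$ is reached with $r=O(\delta^{-1/2}\log^2(1/\delta))$ and $k=O(\delta^{-1/3})$.

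The constants in Theorem 4.1 are not explicit, and the construction adds $s+1$ variables. The lower bounds in $r$ concern our relaxations rather than all SDP formulations. Under the linear independence constraint qualification, the rate without uncertainty is $O(r^{-4})$ [2, Theorem 2.19]. We do not know whether the first term of Corollary 5.2 can then be improved to match it.

## A Proofs

### A.1 Combining certificates

We use two elementary facts.

**(F1)** If the description of $Y$ includes $R^2-|w|^2\ge0$, then $1$ is an interior point of $Q_r(Y)$ in $\mathbb R[w]_{2r}$ (cf. [18]). Indeed, $R^{2j}-|w|^{2j}\in Q_j(Y)$, so $R^{2|\alpha|}-w^{2\alpha}\in Q_r(Y)$ for $|\alpha|\le r$. Adding $(w^\alpha\pm w^\beta)^2$ to two such polynomials shows that $Q_r(Y)$ contains a constant plus or minus any given monomial of degree at most $2r$.

**(F2)** If the description includes $|u|^2=1$, then $Q_r(Y)$ contains all multiples of $1-|u|^2$ of degree at most $2r$. This holds because every polynomial of degree at most $2r-2$ is a difference of two SOS of degree at most $2r-2$.

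First we make Theorem 2.1(a) uniform in the polynomial.

**Lemma A.1.** *Let $Y\ne\emptyset$ have an Archimedean description, and fix $D$. There are $C$ and $r_0$ such that $P+CA\eta_r\in Q_r(Y)$ whenever $r\ge r_0$, $\deg P\le D$, $P\ge0$ on $Y$, and the coefficient vector of $P$ has norm at most $A$.*

*Proof.* By scaling, take $A=1$. Write $P_\theta$ for the polynomial with coefficient vector $\theta$. The set $\{\theta:|\theta|\le1,\ P_\theta\ge0\text{ on }Y\}$ is closed and semialgebraic. By [19, Theorem 2.7.2], every closed semialgebraic set is a finite union of basic closed ones. Call the nonempty pieces $\Theta_i$, and include $1-|\theta|^2\ge0$ in each description.

The description of $\Theta_i\times Y$ is Archimedean, and the single polynomial $(\theta,w)\mapsto P_\theta(w)$ is nonnegative there. Apply Theorem 2.1(a), and substitute a value $\theta\in\Theta_i$ in the certificate. The constraints on $\theta$ become nonnegative constants, which leaves a certificate in $Q_r(Y)$. Take the largest constants over the finitely many $i$. □

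**Lemma A.2.** *For $s\ge2$ and $r\ge1$, there are finitely many unit vectors $v_i\in\mathbb R^s$, squares $\sigma_i\in\mathbb R[u]_{2r}$, and a number $\kappa_r\le C_s/r^2$ such that*

$$\sum_i\sigma_i\equiv1,\qquad\sum_i\sigma_i\,|u-v_i|^2\equiv\kappa_r .$$

*Proof.* Put $\ell=\lfloor r/s\rfloor+1$. The formula $\Gamma(\cos\theta)=(\sin(\ell\theta/2)/\sin(\theta/2))^{2s}$ defines a polynomial $\Gamma$ of degree $s(\ell-1)\le r$. The spherical integrals $I_j=\int\Gamma(u\cdot v)^2|u-v|^j\,dv$ do not depend on the unit vector $u$.

On $(0,\pi]$ we have $\Gamma(\cos\theta)^2\le\min(\ell,\pi/\theta)^{4s}$. For $\theta\le1/\ell$ we have $\Gamma(\cos\theta)^2\ge(2\ell/\pi)^{4s}$. Integrating against $\sin^{s-2}\theta\,d\theta$ gives $I_0\ge c\ell^{3s+1}$ and $I_2\le C\ell^{3s-1}$. Set $\kappa_r=I_2/I_0$.

By Tchakaloff's theorem, the sphere has a finite cubature formula with nodes $v_i$ and weights $c_i>0$ that is exact in degree $2r+2$. Set $\sigma_i=c_i\Gamma(u\cdot v_i)^2/I_0$. Both identities hold on the sphere, hence modulo $1-|u|^2$. □

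Let the description of $Y$ include $|u|^2=1$. Multiplying by $\sigma_i$, summing and using (F2), we obtain for $P_0,P_i$ of degree at most $2r$:

$$
P_0+P_i+\rho|u-v_i|^2\in Q_r(Y)\ \ \forall i\quad\Longrightarrow\quad P_0+\sum_i\sigma_iP_i+\rho\kappa_r\in Q_{2r}(Y). \tag{4}
$$

Let $\mathcal P_k$ be the closed convex set of SOS polynomials in $\mathbb R[z]_{2k}$ with integral one over $S$, and put $\mathfrak D_k=\mathfrak D\cap\mathcal P_k$. Then

$$
f_i\in\mathfrak D_k\ \ \forall i\quad\Longrightarrow\quad F=\sum_i\sigma_i(u)f_i(z)\in\mathcal F_{r,k}. \tag{5}
$$

Properties 1 and 2 are immediate. Property 3 follows from

$$\varepsilon^2-\|F-\widehat f\|^2\equiv\sum_{i,j}\sigma_i\sigma_j\big(\varepsilon^2-\langle f_i-\widehat f,f_j-\widehat f\rangle\big),$$

because each bracket is nonnegative by the Cauchy–Schwarz inequality.

### A.2 Approximating worst-case densities

**Lemma A.3.** *Let $p\in\mathbb R[z]_D$ with $D\ge1$. Suppose that $|p|$, $|\nabla p|$ and the operator norm of $\nabla^2p$ are at most $A$ on $[-2,2]^n$. For each $k\ge1$ there is an SOS $\tilde f\in\mathbb R[z]_{2k}$ with*

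$$\int_{[-1,1]^n}\big((\tilde f-p_+)^2+2\tilde fp_-\big)\,dz\le C_nDA^2k^{-3}.$$

*Proof.* Constants in this proof depend only on $n$. Let $\ell$ be the largest odd integer with $3n(\ell-1)\le k$, so that $\ell\ge k/(6n)$. With $T_\ell$ the Chebyshev polynomial, put

$$\mathcal K(w)=c_\ell\prod_{i=1}^n\big(T_\ell(w_i/3)/w_i\big)^6,$$

where $c_\ell$ makes the integral over $[-1,1]^n$ equal to one. This is an even polynomial, and it is a square of degree at most $2k$.

On $[-1,1]$ we have $|T_\ell(t)|=|\sin(\ell\arcsin t)|\le\min(1,\ell|t|)$. For $|t|\le1/\ell$ we have $|T_\ell(t)|\ge2\ell|t|/\pi$. Hence each factor of the product has integral of order $\ell^5$, and its $j$th absolute moment on $[-3,3]$ is $O(\ell^{5-j})$ for $j\le3$. It follows that

$$
\int_{[-3,3]^n}|w|^j\mathcal K(w)\,dw\le Ck^{-j},\qquad j=2,3. \tag{6}
$$

Define $\tilde f(z)=\int_{[-2,2]^n}\mathcal K(y-z)p_+(y)\,dy$. It is SOS, because it has a Gram matrix that is an integral of positive semidefinite matrices. Let $Z$ be a random vector with density $\mathcal K$ on $[-1,1]^n$. By (6) with $j=3$, for $z\in[-1,1]^n$,

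$$0\le\tilde f(z)-\mathbb E\,p_+(z+Z)\le CAk^{-3}.$$

For $z,w\in[-1,1]^n$, let $\chi(z,w)=1$ if exactly one of $p(z)$ and $p(z+w)$ is positive, and let $\chi(z,w)=0$ otherwise. When $\chi=1$, we have $|p(z)|+|p(z+w)|\le A|w|$. Together with Taylor's formula, this gives

$$\big|p_+(z+w)-p_+(z)-1_{[p(z)>0]}\nabla p(z)\cdot w\big|\le A|w|^2+A|w|\chi,\qquad p_+(z+w)p_-(z)\le A^2|w|^2\chi .$$

Since $\mathbb EZ=0$, Jensen's inequality and (6) yield

$$
(\tilde f-p_+)^2(z)+2\tilde f(z)p_-(z)\le CA^2\big(k^{-3}+\mathbb E\,|Z|^2\chi(z,Z)\big). \tag{7}
$$

Fix $w\ne0$ and a line parallel to $w$. If $p$ vanishes identically on the line, so does $\chi(\cdot,w)$. Otherwise $p$ has at most $D$ zeros there, and $\chi(z,w)=1$ forces one of them to lie on the segment $[z,z+w]$. Such $z$ fill a length of at most $D|w|$. By Fubini's theorem, $\int_{[-1,1]^n}\chi(z,w)\,dz\le CD|w|$. Now integrate (7) and use (6) with $j=3$. □

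For $v\in\mathbb R^s$, put $q_v=\sum_iv_ie_i$ and $\varphi(v)=\max_{f\in\mathfrak D}\langle q_v,f\rangle$. Then $\|q_v\|=|v|$, and $V(x)=a(x)+t\varphi(u)$ on $\widetilde X$.

**Lemma A.4.** *Under the hypotheses of Theorem 4.1, there are $\bar\tau$ depending only on $h,S,M$, and $C'$ depending only on these and $d$, such that the following hold for every unit vector $v$.*

(a) *There are $\tau>0$ and a polynomial $p$ such that $p_+\in\mathfrak D$ and*

$$\langle q_v,p_+-f\rangle\ge\frac{\|f-p_+\|^2}{2\tau}\qquad\text{for all }f\in\mathfrak D .$$

(b) *If $k^3\ge C'/\Delta^2$, there is $f_v\in\mathfrak D_k$ such that, for all unit vectors $u$,*

$$\varphi(u)\le\langle q_u,f_v\rangle+\frac{\bar\tau}2|u-v|^2+\frac{C'}{\Delta k^3}.$$

*Proof.* For $\tau\ge0$, let $\Psi_\tau(f)=\|f-\widehat f\|^2-2\tau\langle q_v,f\rangle$.

*Step 1: a uniform bound on the multiplier.* For $M'\ge M$, put

$$\psi_{M'}(v)=\max\{\langle q_v,f\rangle:f\in\mathcal P,\ \|f\|\le M'\}.$$

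The feasible set contains $\mathfrak D$ and is weakly compact. So the maximum is attained, and $\psi_{M'}$ is $M'$-Lipschitz.

For unit $v$, the polynomial $q_v$ is nonconstant and its level sets are null. Therefore $\psi_M(v)<\operatorname{ess\,sup}_Sq_v$. Normalized indicators of superlevel sets show that $\psi_{M'}(v)\uparrow\operatorname{ess\,sup}_Sq_v$ as $M'\to\infty$. The increasing open sets $\{\psi_{M'}>\psi_M\}$ thus cover the sphere. By compactness, there are $M'$ and $\delta_0>0$, depending only on $h,S,M$, with $\psi_{M'}\ge\psi_M+\delta_0$ on the sphere.

Put $\bar\tau=((M+M')^2+2)/(2\delta_0)$. Let $f'$ attain $\psi_{M'}(v)$. For $f\in\mathfrak D$, we have $\Psi_{\bar\tau}(f)-\Psi_{\bar\tau}(f')\ge2\bar\tau\delta_0-(M+M')^2=2$. Hence

$$
\Psi_{\bar\tau}(f)\ge\min_{\mathcal P}\Psi_{\bar\tau}+2\qquad\text{for all }f\in\mathfrak D. \tag{8}
$$

*Step 2: approximation of the penalized problem.* Fix $\tau\in[0,\bar\tau]$. Choose $\mu\in\mathbb R$ such that $p=\widehat f+\tau q_v-\mu$ satisfies $\int_Sp_+=1$. On $\mathcal P$, the function $\Psi_\tau(f)$ differs from $\|f-p\|^2$ by a constant. Therefore

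$$
\Psi_\tau(f)-\Psi_\tau(p_+)=\|f-p_+\|^2+2\langle f,p_-\rangle\qquad\text{for all }f\in\mathcal P. \tag{9}
$$

In particular, $p_+$ minimizes $\Psi_\tau$ on $\mathcal P$.

The normalization forces $|\mu|\le\max_S|\widehat f+\tau q_v|+1/\operatorname{vol}S$. All norms on polynomials of bounded degree are equivalent. So Lemma A.3 applies to $p$ with $A$ and $D$ depending only on $h,S,M,d$.

The resulting $\tilde f$ satisfies $\|\tilde f-p_+\|=O(k^{-3/2})$, and hence $\int_S\tilde f=1+O(k^{-3/2})$. For large $k$, the density $f=\tilde f/\int_S\tilde f\in\mathcal P_k$ therefore satisfies $\|f-p_+\|^2=O(k^{-3})$ and $\langle f,p_-\rangle=O(k^{-3})$. By (9), there are $C_0$ and $k_1$, depending only on $h,S,M,d$, such that

$$
\min_{\mathcal P_k}\Psi_\tau\le\min_{\mathcal P}\Psi_\tau+C_0k^{-3}\qquad(0\le\tau\le\bar\tau,\ k\ge k_1). \tag{10}
$$

*Step 3: exact feasibility.* Let $C'=\max(4C_0,\ M^2C_0,\ M^2k_1^3)$ and $k^3\ge C'/\Delta^2$. Since $\Delta\le M$, we have $k\ge k_1$ and $C_0k^{-3}\le\min(1,\Delta^2/4)$.

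The minimizer $f^\tau$ of $\Psi_\tau$ on $\mathcal P_k$ is the projection of $\widehat f+\tau q_v$ onto $\mathcal P_k$. It is therefore $1$-Lipschitz in $\tau$. By (10) at $\tau=0$,

$$\|f^0-\widehat f\|\le\big((\varepsilon-\Delta)^2+\Delta^2/4\big)^{1/2}\le\varepsilon-\Delta/2 .$$

By (8) and (10), $\|f^{\bar\tau}-\widehat f\|>\varepsilon$. So there is $\tau\in[\Delta/2,\bar\tau]$ with $\|f^\tau-\widehat f\|=\varepsilon$. Fix this $\tau$, and put $f_v=f^\tau\in\mathfrak D_k$.

Every $f\in\mathfrak D$ satisfies $\Psi_\tau(f_v)\le\Psi_\tau(f)+C_0k^{-3}$ and $\|f-\widehat f\|\le\|f_v-\widehat f\|$. Hence $2\tau\langle q_v,f-f_v\rangle\le C_0k^{-3}$, which gives

$$
\varphi(v)\le\langle q_v,f_v\rangle+\frac{C'}{\Delta k^3}. \tag{11}
$$

*Step 4: the quadratic model.* The projection inequality gives $\Psi_\tau(f)\ge\Psi_\tau(f_v)+\|f-f_v\|^2$ on $\mathcal P_k$. For $f\in\mathfrak D_k$, it follows that $\langle q_v,f-f_v\rangle\le-\|f-f_v\|^2/(2\tau)$. Thus

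$$\langle q_u,f-f_v\rangle\le|u-v|\,\|f-f_v\|-\frac{\|f-f_v\|^2}{2\tau}\le\frac{\bar\tau}2|u-v|^2 .$$

Take $f=f_u$ and apply (11) at $u$. This proves (b).

For (a), project onto $\mathcal P$ in place of $\mathcal P_k$. The distance from the projection to $\widehat f$ is $\varepsilon-\Delta$ at $\tau=0$, and by (8) it exceeds $\varepsilon$ at $\bar\tau$. So $\|p_+-\widehat f\|=\varepsilon$ for some $\tau>0$. Identity (9) then gives (a). □

### A.3 Results of Section 4

*Proof of Theorem 4.1.* (i) The feasible sets of (2) are nested, which gives monotonicity. Let $(F,\gamma)$ be feasible, and lift $x\in X$ to $(x,t,u)\in\widetilde X$. Since $F(u,\cdot)\in\mathfrak D$, we have $\gamma\le H_F(x,u)\le V(x)$. Hence $V_{r,k}\le V^\star$.

Put $C_2=\max(1,\bar b)C'$, $\rho=\bar b\bar\tau/2$ and $\beta=\bar bC'/(\Delta k^3)$. For $\zeta\in\mathbb R^m$ with $|\zeta|\le1$, let $V_\zeta=\min_{x\in X}(V(x)+\zeta\cdot x)$. On $\widetilde X$ we have $b(x)=tu$ and $0\le t\le\bar b$. Multiplying Lemma A.4(b) by $t$ shows that, for every unit vector $v$, the polynomial

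$$a(x)+\zeta\cdot x-V_\zeta+\beta+\sum_jb_j(x)\langle e_j,f_v\rangle+\rho|u-v|^2$$

is nonnegative on $\widetilde X$. Its degree is at most $\max(2,\deg h)$. Its coefficients are bounded in terms of $X,h,S,M$ alone, because $\|f_v\|\le M$ and $\beta\le\bar b\Delta\le\bar bM$.

By Lemma A.1, adding $C\eta_r$ puts this polynomial in $Q_r(\widetilde X)$ for $r\ge r_0$, with $C$ and $r_0$ depending only on $X,h,S,M$. Take $r_0\ge3$, so that $\kappa_r\le C_s\eta_r$, and set $C_1=C+\rho C_s$. Let $F=\sum_i\sigma_if_{v_i}$, which lies in $\mathcal F_{r,k}$ by (5). Then (4) gives

$$
H_F+\zeta\cdot x-V_\zeta+E_{r,k}\in Q_{2r}(\widetilde X)\qquad\text{for all }|\zeta|\le1. \tag{12}
$$

Taking $\zeta=0$ proves the error bound.

By (F1), the set $\mathcal L_r$ is compact, and separation gives

$$\sup\{\gamma:H-\gamma\in Q_{2r}(\widetilde X)\}=\min_{L\in\mathcal L_r}L(H)$$

for every $H$ of degree at most $4r$. The set $\mathcal F_{r,k}$ is nonempty and convex. Sion's minimax theorem therefore identifies (2) with (3). The minimum in (3) is attained by lower semicontinuity.

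(ii) An optimal $L$ satisfies $L(H_F)\le V_{r,k}\le V^\star$. Applying $L$ to (12) gives $V_\zeta-V^\star-\zeta\cdot x_{r,k}\le E_{r,k}$. Equivalently,

$$\max_{|\zeta|\le1}\ \min_\nu\int\big(V(x)-V^\star+\zeta\cdot(x-x_{r,k})\big)\,d\nu\le E_{r,k},$$

where $\nu$ ranges over the probability measures on $X$. The function $V$ is continuous, and this set of measures is convex and weakly compact. Exchanging the maximum and the minimum gives the required $\nu$.

By convexity of the distance to $\operatorname{conv}X^\star$,

$$\operatorname{dist}(x_{r,k},\operatorname{conv}X^\star)\le E_{r,k}+\int\operatorname{dist}(x,X^\star)\,d\nu .$$

For each $\delta>0$, compactness gives $C_\delta$ with $\operatorname{dist}(\cdot,X^\star)\le\delta+C_\delta(V-V^\star)$ on $X$. This proves convergence. Under the growth condition, Jensen's inequality bounds the integral by $(E_{r,k}/c)^{1/\theta}$. □

*Proof of Theorem 4.2.* (i) Here $b(x)=v:=(1,0,\dots,0)$, $V^\star=\varphi(v)$ and $R^2>3$. Substitute $t=1$ and $u=v$ in a certificate for (2). The equations vanish, and the ball constraint becomes $(R^2-3)+(1-|x|^2)$. Hence

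$$x_3+\langle e_1,F(v,\cdot)\rangle-\gamma\in Q_{2r}(X).$$

Since $\langle e_1,F(v,\cdot)\rangle\le V^\star$, Theorem 2.1(b) gives $V^\star-\gamma\ge c\eta_{2r}\ge c\eta_r/4$.

(ii) Apply Lemma A.4(a) with $v=b(x^\star)/|b(x^\star)|$. For every $f\in\mathfrak D$,

$$V^\star-\langle h(x^\star,\cdot),f\rangle\ge\frac{|b(x^\star)|}{2\tau}\|f-p_+\|^2 .$$

This proves uniqueness. It remains to show that $\|f-p_+\|^2\ge ck^{-3}$ whenever $\deg f\le2k$.

After permuting and reflecting coordinates, $\partial_1p>0$ at the given zero. Choose a closed box $I\times U\subset S$ around it with $\partial_1p>0$ on the box. Shrink $U$ so that, for each $z'\in U$, the function $p(\cdot,z')$ has its zero in the middle half of $I$. If $n=1$, omit $U$.

Rescale $I$ to $[-1,1]$ and put $z_1=\cos\theta$. The zero then lies at some $\theta_0\in[\pi/3,2\pi/3]$. Let $G(\theta)=p(\cos\theta,z')\sin\theta$. Then $G(0)=G(\theta_0)=0$, and $|G'(\theta_0)|$ is bounded away from zero uniformly in $z'$. Three integrations by parts give, uniformly in $z'$,

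$$\alpha_j:=\int_0^{\theta_0}G(\theta)\sin j\theta\,d\theta=\frac{G'(\theta_0)\sin j\theta_0}{j^2}+O(j^{-3}).$$

Also $|\sin j\theta_0|+|\sin(j+1)\theta_0|\ge\sin\theta_0\ge\sqrt3/2$. So $\alpha_j^2+\alpha_{j+1}^2\ge cj^{-4}$ for all large $j$.

The function $f(\cos\theta,z')\sin\theta$ is a sine polynomial of degree at most $2k+1$. Bessel's inequality now gives

$$\int_{-1}^1(f-p_+)^2dz_1\ge\int_0^\pi(f-p_+)^2\sin^2\theta\,d\theta\ge\frac2\pi\sum_{j>2k+1}\alpha_j^2\ge c'k^{-3}.$$

Integrating over $U$ proves the claim. For the bound on $V_{r,k}$, take $f=F(v,\cdot)$ for any feasible $(F,\gamma)$. □

*Proof of Corollary 4.3.* Each empirical coefficient in the orthonormal Legendre basis is unbiased and has variance at most $\|f^*\|_\infty/N$. Therefore

$$\mathbb E\|\widehat f-f^*\|^2\le\frac{\|f^*\|_\infty}N\binom{n+d}d+\Phi(d)^2 .$$

By Markov's inequality, $\|\widehat f-f^*\|\le\varepsilon/2$ with the stated probability. On this event, $f^*\in\mathfrak D$, $\Delta\ge\varepsilon/2$ and $\|\widehat f\|+\varepsilon\le M$. Every $f\in\mathfrak D$ is within $3\varepsilon/2$ of $f^*$, so $0\le V^\star-V^\circ\le\frac32\varepsilon\bar b$. Now apply Theorem 4.1(i). □

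### A.4 Results of Section 5

*Proof of Theorem 5.1.* On the sphere, an admissible $P$ takes values in $\mathfrak W$. So $W_r\le W^\star$. We use Lemma A.2 with $s=m+1$. Any mixture $\sum_i\sigma_i\omega^{(i)}$ with $\omega^{(i)}\in\mathfrak W$ is admissible.

The polynomials $h_\omega$ have degrees and coefficients bounded in terms of $h$ alone. Hence they share a Lipschitz constant $\Lambda_0$ on $\mathbb B$, which is also a Lipschitz constant of $W(x)=\max_{\omega\in\mathfrak W}h_\omega(x)$. Fix a unit vector $v=(v_0,y)$.

(i) Choose $\omega$ with $h_\omega(y)=W(y)$. For $0<\delta\le1$, on $X^\sharp$,

$$h_\omega(x)\ge W^\star-2\Lambda_0|x-y|\ge W^\star-\delta-\Lambda_0^2|u-v|^2/\delta .$$

The difference between the two ends is a polynomial of bounded degree with coefficients $O(1/\delta)$. Lemma A.1 and (4) give $W^\star-W_r\le\delta+C(\eta_r+\kappa_r)/\delta$. For large $r$, take $\delta=\sqrt{\eta_r}$.

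(ii) Consider the compact convex family

$$\mathcal G=\Big\{h_\omega-W^\star-\sum_j\lambda_jg_j:\ \omega\in\mathfrak W,\ \lambda\ge0,\ \sum_j\lambda_j\le\Lambda_0\Lambda\Big\}.$$

On $\mathbb B$ we have $W(x)\ge W^\star-\Lambda_0\operatorname{dist}(x,X)$. By Assumption 5.1, $\max_{G\in\mathcal G}G(x)\ge0$ on $\mathbb B$. The members of $\mathcal G$ have degree at most some $D\ge2$, and their coefficients are bounded in terms of $X$ and $h$. Write $\Sigma_j=Q_j(\{|u|^2=1\})$.

Let $w=x-y$, and let $\ell_G$ be the affine Taylor polynomial of $G$ at $y$. Then $G-\ell_G=\sum_{i,j}A_{ij}(x)w_iw_j$, where the $A_{ij}$ have degree at most $D-2$ and uniformly bounded coefficients. By (F1), $c-A_{ij}^2\in\Sigma_{D-1}$ for a uniform constant $c$. Sum the identities

$$cw_i^2+w_j^2\pm2A_{ij}w_iw_j=(A_{ij}w_i\pm w_j)^2+(c-A_{ij}^2)w_i^2$$

over $i$ and $j$. This gives $\rho>0$, depending only on $X$ and $h$, such that

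$$
\rho|w|^2\pm(G-\ell_G)\in\Sigma_D\qquad\text{for all }G\in\mathcal G. \tag{13}
$$

In particular, $\max_{G\in\mathcal G}(\ell_G+\rho|w|^2)\ge0$ on $\mathbb B$. The expression in parentheses is convex in $x$ and affine in $G$. By the minimax theorem, a single $G\in\mathcal G$ makes it nonnegative on all of $\mathbb B$.

Let $\bar x$ minimize this quadratic on $\mathbb B$, with value $c_0\ge0$ and Lagrange multiplier $\mu\ge0$. Then

$$\ell_G+\rho|w|^2=c_0+(\rho+\mu)|x-\bar x|^2+\mu(1-|x|^2).$$

This lies in $\Sigma_1$, because $1-|x|^2\equiv x_0^2$. Add to it (13) with the plus sign, the square $2\rho(x_0-v_0)^2$, and $\sum_j\lambda_jg_j$. We obtain $\omega\in\mathfrak W$, depending on $v$, with

$$h_\omega-W^\star+2\rho|u-v|^2\in Q_D(X^\sharp).$$

For $r\ge D$, implication (4) gives $W_r\ge W^\star-2\rho\kappa_r$. □

*Proof of Corollary 5.2.* The value is at most $V^\star$, as in Theorem 4.1(i). The polynomials $\int_Sh(\cdot,z)f(z)\,dz$ with $f\in\mathfrak D_k$ form a compact convex family, and their coefficients are bounded in terms of $h$. Repeat the proof of Theorem 5.1(ii) with this family in place of $\{h_\omega\}$, using (5) for the mixture. The relaxation is then within $C/r^2$ of

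$$\min_{x\in X}\max_{f\in\mathfrak D_k}\langle h(x,\cdot),f\rangle .$$

By (11), this number is at least $V^\star-\bar bC'/(\Delta k^3)$. □

*Proof of Theorem 5.3.* We use Bernstein's inequality: a trigonometric polynomial of degree $2r$ that is bounded by one has derivative bounded by $2r$ [20]. Let $U\in\mathbb R[u]_{2r}$ satisfy $|U|\le1$ on the sphere. Restricting $U$ to a great circle shows that, for unit vectors $u_\pm$,

$$
U(u_+)-U(u_-)\ge1\quad\Longrightarrow\quad|u_+-u_-|\ge\frac1{\pi r}. \tag{14}
$$

In both examples $\mathfrak W$ is the whole simplex. Let $(P,\gamma)$ be feasible.

(i) Here $W(x)=|x_2|-x_1$ and $W^\star=0$. The polynomial $U=P_2-P_1$ is bounded by one on the sphere and satisfies $Ux_2-x_1\ge\gamma$ on $X^\sharp$. Suppose that $-\gamma<\delta<1/(4\pi r)$. At the points $u_\pm=(\sqrt{1-8\delta^2},\,2\delta,\,\pm2\delta)$ we then have $\pm U(u_\pm)\ge1/2$. Their distance is $4\delta$, which contradicts (14).

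(ii) This is a version of Korovkin's saturation bound for positive polynomial operators (see [20]). Here $W^\star=-1/K^2$. With $\delta=-\gamma>0$, we have $\sum_jP_j(u)(x-\bar z_j)^2\le\delta$ on the circle. If $\delta>1/4$, there is nothing to prove.

Otherwise, put $U=\sum_j\operatorname{sign}(\bar z_j)P_j$ and $u_\pm=(\sqrt{1-4\delta},\,\pm2\sqrt\delta)$. At $u_\pm$, the bins with $\pm\bar z_j\le0$ have total weight at most $1/4$. So $\pm U(u_\pm)\ge1/2$, and (14) gives $4\sqrt\delta\ge1/(\pi r)$. Hence $W^\star-\gamma\ge1/(4\pi r)^2-1/K^2$. □
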